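# P-completeness of the proximity operator of the isotropic total variation at low accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the parallel complexity of total variation denoising in the maximum norm. The data have $N$ pixels with values in $[0,1]$, and the fidelity parameter is a fixed rational $\lambda\ge100$. The isotropic total variation is discretized by forward differences, or on even and odd squares or cubes. In 3D, we show that there is a fixed (large) bit depth $b$ for which computing one pixel of the denoised image to within one gray level $2^{-b}$ is P-complete under NC reductions. In 2D, for data with $O(\log N)$ bits per pixel, the same holds at accuracy $c/(\log N)^2$. Unless NC = P, no method reaches these accuracies on all images in polylogarithmic time with polynomially many processors.

## 1 Introduction

We are interested in the cost of computing the solution of the Rudin–Osher–Fatemi problem [18]

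$$\hat u=\arg\min_u\ \mathcal P(u),\qquad \mathcal P(u):=\mathrm{TV}(u)+\frac\lambda2\|u-f\|^2, \tag{1}$$

where $f$ is a 2D or 3D image with $N$ pixels and TV is a discrete total variation with unit weights.

Chambolle and Pock [3] obtain fast parallel solvers for (1) by accelerated block descent on the dual. For the anisotropic total variation, they iterate until every pixel is known to within one gray level of the input. For the isotropic one, they introduce a splitting into even and odd squares and suggest cubes for 3D. Their experiments indicate that this case is much harder.

In the mean square sense, size causes no difficulty. After $k$ accelerated dual steps the error is $O(\sqrt N/(\lambda k))$ in Euclidean norm [1], so a bounded number of steps gets most pixels right. To certify all of them, this estimate asks for about $\sqrt N$ steps. One may hope that a better splitting, a restart rule or a multigrid cycle reduces this number to a constant, or to a power of $\log N$.

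We show that in 3D this would imply NC = P, that is, every polynomial time computation could be done in polylogarithmic parallel time. For each rational $\lambda\ge100$ there is an integer $b$ such that computing one pixel of $\hat u$ to within $2^{-b}$, for images with values in $2^{-b}\mathbb Z\cap[0,1]$, is P-complete. The parameter, the bit depth and the accuracy are all constants. For the anisotropic total variation, and for the isotropic one in 2D, the same task needs only a bounded window around the pixel. In 2D, however, P-completeness reappears as soon as one asks for $2\log_2\log N+O(1)$ bits of one pixel, if the data have $O(\log N)$ bits. The precise statement is Theorem 1.

These are worst-case results, and the hard images are artificial. We have not estimated $b$, and we do not claim that $b=8$ is enough.

The anisotropic problem reduces to minimum cuts [12, 2], and its solution has pointwise min-max representations [4]. Running times for the isotropic problem are studied in [5]. The closest hardness result we know is due to Kyng and Zhang [14]. They show that the linear systems arising in interior point methods for isotropic total variation on general graphs are as hard as arbitrary linear systems. A reduction in the same spirit, from linear programming to two-commodity flow, is given in [6]. These works concern high accuracy on general weighted graphs. Likewise, the classical P-completeness proofs for linear programming [7], maximum flow [8] and Markov decision processes [17] use exponentially large numbers or exponentially fine precision.

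To avoid such precision we start from a theorem of Goldwasser, Kalai and Rothblum [9], which provides hard Markov decision processes with a constant gap. Their usual linear programs tolerate polynomially small errors. Our contribution is to build these programs into an image, to amplify the answer to a constant change of one pixel, and to make the construction survive quantization. The amplifier is a chain of levers whose total mass stays bounded. It exists for the same reason that $\mathbb Z^3$ carries a flow of finite energy to infinity [15].

Section 2 treats the easy cases. Section 3 explains how groups of pixels can impose linear constraints, and Section 4 arranges these constraints into a computation and an amplifier. The images are built in Section 5.

## 2 Two cases which can be localized

### 2.1 Notation

Let $d\in\{2,3\}$, $V=\{0,\dots,M-1\}^d$ and $N=M^d$. We say "pixel" in both dimensions. A *cell* is a set $T+\gamma$ with $\gamma\in\Gamma$, in one of two schemes.

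- **Forward differences:** $T=\{0,e_1,\dots,e_d\}$ and $\Gamma=\mathbb Z^d$.
- **Squares or cubes [3]:** $T=\{0,1\}^d$ and $\Gamma=2\mathbb Z^d\cup(2\mathbb Z^d+(1,\dots,1))$.

In both schemes each edge of $\mathbb Z^d$ lies in exactly one cell, and the edges of a cell connect its pixels. Let $D_cu$ be the vector of differences of $u$ along the edges of the cell $c$, and let $D=(D_c)_{c\subset V}$. The isotropic total variation is

$$\mathrm{TV}(u)=\sum_{c\subset V}|D_cu|,$$

where $|\cdot|$ is the Euclidean norm. The anisotropic one is obtained by treating each edge as a cell. We have $\|D\|^2\le12$, and $\|D^*\xi\|_\infty\le6$ whenever all $|\xi_c|\le1$.

An image has *depth* $b$ if its values lie in $2^{-b}\mathbb Z\cap[0,1]$. We write $\operatorname{osc}=\max-\min$. The letter $C$ denotes constants depending only on the scheme.

### 2.2 A local estimate

The following standard energy argument shows where a difficulty can occur. Fix a pixel $p$ and $R\ge2$. Let $\hat u'$ solve (1) on the window $V\cap(p+[-R-2,R+2]^d)$, and put $v=\hat u-\hat u'$. Take a cutoff $\chi\ge0$ supported in $p+[-R,R]^d$, with $\chi(p)=1$. On its support, the optimality conditions give $\lambda v=-D^*(\xi-\xi')$, where $\xi_c,\xi_c'$ are subgradients of the norm at $D_c\hat u,D_c\hat u'$.

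We test this equation with $\chi^qv^{q-1}$, taking $q=2$ in the isotropic case and $q=4$ in the anisotropic case. In both cases monotonicity gives $\langle\xi_c-\xi_c',D_c(v^{q-1})\rangle\ge0$. Subtracting $\min_c\chi^q$ from $\chi^q$ on each cell, we find

$$\lambda\|\chi v\|_q^q\le C\sum_c\operatorname{osc}_c(\chi)\max_c|\chi v|^{q-1}\le C\|D\chi\|_q\|\chi v\|_q^{q-1}.$$

Hence $\lambda|v(p)|\le C\|D\chi\|_q$. A linear cutoff for $q=4$ and a logarithmic one for $q=d=2$ give:

**Proposition 1.** *For the anisotropic total variation, $|\hat u(p)-\hat u'(p)|\le C\lambda^{-1}R^{-1/4}$. For the isotropic one with $d=2$, $|\hat u(p)-\hat u'(p)|\le C\lambda^{-1}(\log R)^{-1/2}$.*

For $d=3$, no cutoff makes $\|D\chi\|_2$ small. From now on the total variation is isotropic.

## 3 Linear constraints on a grid

### 3.1 Gates

A *gate* of ratio $\kappa\in\{2,3\}$ is the following constraint on $t\in\mathbb R^3$:

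$$t_3-t_1=\kappa(t_2-t_1)\ge0.$$

Equivalently, $t$ is a nonnegative multiple of $\pi=(0,1,\kappa)$, up to an additive constant. The *residual* of the gate is

$$\rho(t)=\max\{|t_3-t_1-\kappa(t_2-t_1)|,\ t_1-t_3\}.$$

Split $T$ into three nonempty classes. Let $Lt$ be the result of applying $D_T$ to the image equal to $t_i$ on class $i$. Then $|Lt|$ is a norm on $\mathbb R^3$ modulo constants. With $\xi=L\pi/|L\pi|$, we define the *cost* of the gate by

$$\psi(t)=|Lt|-\langle\xi,Lt\rangle.$$

This function is nonnegative, convex and Lipschitz. The identity $\big|Lt-|Lt|\xi\big|^2=2|Lt|\psi(t)$ bounds the distance from $t$ to the constraint set, so that

$$\rho(t)^2\le C\operatorname{osc}(t)\,\psi(t). \tag{2}$$

We will combine (2) with a consequence of Young's inequality. For $\rho,a,w\ge0$ and $0<\tau\le1$,

$$\rho^2\le(a+\rho)w\quad\Longrightarrow\quad\rho\le\tau a+w/\tau. \tag{3}$$

### 3.2 Media

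A *medium* consists of finitely many *conductors* and gates. Each conductor $w$ has a *domain* $\Omega_w$, a finite connected subgraph of a coarse grid $\mathbb Z^d$ whose vertices we call *sites*. We write $|\Omega_w|$ for its number of sites. Each site carries at most one gate. A gate involves three distinct conductors $[w_1,w_2,w_3]$ whose domains contain that site. We also require the following.

- If $d=3$, each site belongs to at most four domains.
- If $d=2$, the domains are disjoint except at gates. There, exactly the three conductors of the gate end, arriving along three different edges.

A *state* $\phi$ assigns a number $\phi_w(\sigma)$ to each $w$ and each $\sigma\in\Omega_w$. Its energy is

$$W(\phi)=\sum_w\ \sum_{\sigma\sigma'\text{ edge of }\Omega_w}|\phi_w(\sigma)-\phi_w(\sigma')|+\sum_{\text{gates}}\psi\big(\phi_{w_1}(\sigma),\phi_{w_2}(\sigma),\phi_{w_3}(\sigma)\big),$$

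where in the last sum $\sigma$ is the site of the gate. For $d=3$ all gates use one fixed splitting of $T$. For $d=2$ the splitting depends on the cyclic order of the three conductors, as in the proof below. A state is *exact* if each $\phi_w$ is a constant $t_w$ and all gates are satisfied.

### 3.3 From media to pixels

A *chain* is a sequence of cells in which consecutive cells intersect.

**Lemma 1.** *There is an integer $C_0$ such that each medium can be realized by disjoint pixel sets $U_w$, distinct pixels $p_w(\sigma)\in U_w$ for $\sigma\in\Omega_w$, and distinct cells $c_g$, one per gate, with the following properties.*

1. *$U_w$ is a union of cells, any two of which are joined by a chain in $U_w$. Moreover $|\Omega_w|\le|U_w|\le C_0|\Omega_w|$.*
2. *For $g=[w_1,w_2,w_3]$, class $i$ of $c_g$ lies in $U_{w_i}$. Each cell meeting two of the sets $U_w$ can be attributed to a gate ($c_g$ to $g$) so that it meets only conductors of that gate.*
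3. *For every image $v$, the state $\phi_w(\sigma)=v(p_w(\sigma))$ satisfies $W(\phi)\le C_0B(v)$, where*

$$B(v)=\sum_w\sum_{c\subset U_w}|D_cv|+\sum_g\big(|D_{c_g}v|-\langle\xi_g,D_{c_g}v\rangle\big)$$

*and $\xi_g$ is the unit vector of the gate $g$. The realization replaces each site by one of finitely many patterns of bounded size.*

*Proof.* We first attach to each $a\in T$ an infinite chain $(T+k\gamma_a)_{k\ge1}$ containing $a$, its *arm*, so that different arms are disjoint.

For squares and cubes, take $\gamma_a=2a-(1,\dots,1)$. The arms then lie in different orthants around the center of $T$.

For forward differences, put $e_0=0$ and $\gamma_{e_i}=e_i-e_{i+1}$, with indices modulo $d+1$. Consecutive cells meet because $k\gamma_{e_i}+e_i=(k+1)\gamma_{e_i}+e_{i+1}$. A pixel of this arm other than $e_i$ has exactly one negative barycentric coordinate with respect to $T$, that of index $i+1$. The arms are therefore disjoint.

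Next we draw the medium in $\mathbb R^d$. In the unit cube around a site, each conductor present is drawn as a connected finite union of segments with a marked interior point. It touches the boundary of the cube at one *port* for each edge of $\Omega_w$ leaving the site. If the site carries a gate, we include a short segment from the center in each direction $\gamma_a$. This segment belongs to the conductor given by the class of $a$. Nothing else comes near the center, and each conductor remains connected when the center is removed. Apart from such centers, different conductors are disjoint.

For $d=3$, we fix four ports on each face and allot them in the order of the conductors. The drawing exists because finitely many segments cannot disconnect a connected open subset of $\mathbb R^3$. For $d=2$, one port per side suffices. At a gate we join the three ports to the arms in cyclic order, one conductor taking two consecutive arms in the case of squares. There are finitely many types of sites, and we fix one drawing for each.

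Now dilate by a large even integer $\ell$. Replace the segments issuing from gate centers by initial parts of the arms. Replace every other segment by a chain staying within a distance of it that does not depend on $\ell$, using a common cell at each common endpoint. This is possible because the intersection graph of the cells is connected and periodic. For $\ell$ large and fixed, two conductors can be close only along the arms of a common gate. This proves 1 and 2.

Take $p_w(\sigma)$ near the marked point. It is joined by chains of bounded length in $U_w$ to the neighboring pixels $p_w(\sigma')$, and to the pixels of $c_g\cap U_w$ if $\sigma$ carries $g$. Each cell is used a bounded number of times. Since the gate costs are Lipschitz, 3 follows. □

## 4 Media which evaluate a circuit

### 4.1 A system of midpoint constraints

A *circuit* has nodes $1,\dots,n$, with $n\ge2$. Each node is a constant $0$ or $1$, the maximum of two earlier nodes, or the average of two earlier nodes. The two inputs may coincide. Let $\mathrm{val}_i\in[0,1]$ be the value of node $i$.

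We use the following theorem of Goldwasser, Kalai and Rothblum [9]. *Every language in P has a public-coin interactive proof, with completeness at least $2/3$ and soundness error at most $1/3$, whose verifier runs in polynomial time and logarithmic space.* In this model the verifier reads each coin and each message bit once.

The configurations of such a verifier, together with a clock, form a circuit of polynomial size that can be written down in logarithmic space. Coin tosses are averages, and bits read from the prover are maxima. Since the coins are public, the value of the initial configuration is the largest acceptance probability. Hence it is P-hard to distinguish

$$\mathrm{val}_n\le\tfrac13\qquad\text{from}\qquad\mathrm{val}_n\ge\tfrac23. \tag{4}$$

To a circuit we associate $O(n)$ variables and the following $O(n)$ gates of ratio 2. Each $*$ stands for a new variable.

- For every node $i$: $[z,a_i,x_i]$ and $[x_i,b_i,y]$.
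- If $i$ is the constant 1: $[y,*,x_i]$.
- If $i$ is the maximum of $j,k$: $[x_j,*,x_i]$ and $[x_k,*,x_i]$.
- If $i$ is the average of $j,k$: $[a_j,c_i,b_k]$ and $[a_i,c_i,b_i]$.
- For the output: $[z,h,y]$ and $[x_n,*,h]$.

The variables $a_i,b_i$ allow us to average two nodes without knowing which is larger.

**Lemma 2.** *If $\mathrm{val}_n\le1/3$, the system has a solution in $[0,1]$ with $z=0$ and $y=1$. If $\mathrm{val}_n\ge2/3$, consider an assignment with $s:=y-z>0$ and all residuals at most $\rho$. Then $s\le36n\rho$, and all variables lie in an interval of length $40n\rho$.*

*Proof.* In the first case take $x_i=\mathrm{val}_i$, and define the other variables as midpoints. The required orderings hold since $a_j\le1/2\le b_k$.

In the second case we may assume $z=0$. At an average node we have $a_i+b_i\ge a_j+b_k-2\rho$, which gives $x_i\ge(x_j+x_k)/2-4\rho$. At a maximum node, $x_i\ge\max\{x_j,x_k\}-\rho$. At a constant node, $x_i\ge s\,\mathrm{val}_i-\rho$. By induction, $x_i\ge s\,\mathrm{val}_i-4i\rho$.

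The output gates give $x_n\le s/2+2\rho$, so $s/6\le(4n+2)\rho$. Finally, all $x_i$ lie in $[-\rho,s+\rho]$, and hence all variables lie in $[-2\rho,s+2\rho]$. □

We now amplify this alternative. For an integer $K\ge C\log n$, we will construct a medium in a box of side $2^{O(K)}$, with a distinguished conductor $w_0$ and site $\sigma_0$, that has two properties for a certain integer $A$.

**(F)** If $\mathrm{val}_n\le1/3$, there is an exact state with $t_{w_0}=1$ and $\sum_w|\Omega_w|t_w^2\le A$. We call this sum the *mass*.

**(B)** If $\mathrm{val}_n\ge2/3$, every state satisfies $\phi_{w_0}(\sigma_0)\le A\,W(\phi)+2^{-K}\|\phi\|$.

Thus the distinguished conductor is free to move in the first case and blocked in the second.

### 4.2 The case $d=3$

All domains will be induced subgraphs on unions of cubes. Consider the cubes of sites

$$Q_k=[2^k,2^{k+1})\times[0,2^k)^2\quad(0\le k\le K),\qquad R_{ij}=Q_K+2^K(j,i,0).$$

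The *row* index $i$ runs from $0$ to the number of variables of the system. The *column* index $j$ runs from $0$ to its number of gates.

The $i$-th variable becomes a conductor occupying row $i$, together with column $j$ for each gate $j$ in which it appears. The conductors $z$ and $y$ also occupy column $0$. A copy of gate $j$ is placed at every site of $R_{0j}$.

We extend $z$ to all the $Q_k$, rename $y$ as $y_K$, and add a conductor $y_k$ on $Q_k\cup Q_{k+1}$ for $0\le k<K$. For $1\le k\le K$, every site of $Q_k$ carries a *lever*, namely a gate $[z,y_k,y_{k-1}]$ of ratio 3. We take $w_0=y_0$ and $\{\sigma_0\}=Q_0$.

No site lies in more than four domains. Each $y_k$ has at least $8^k$ sites, and each of the $O(n)$ other conductors has at least $8^K$. Hence

$$\sum_w|\Omega_w|^{-1}\le C. \tag{5}$$

To obtain (F), multiply the solution of Lemma 2 by $3^{-K}$ and set $t_{y_k}=3^{-k}$. The mass is at most

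$$C\sum_k(8/9)^k+Cn^2(8/9)^K\le C,$$

provided $(9/8)^K\ge n^2$.

We turn to (B). Fix a state, with energy $W$. Suppose a domain contains two cubes of side $l$ which are adjacent along a face. Then the averages of the conductor on these cubes differ by at most $l^{-2}$ times its variation on their union. Indeed, when each site is joined to its translate in the other cube, each edge is used at most $l$ times. By cutting $Q_k$ into eight cubes, we get the same estimate between $Q_{k-1}$ and $Q_k$, with the factor $C4^{-k}$.

Let $s_k$ and $s_k'$ be the averages over $Q_k$ of $\phi_{y_k}-\phi_z$ and $\phi_{y_{k-1}}-\phi_z$. The estimate above and Jensen's inequality give

$$|s_k'-s_{k-1}|\le C4^{-k}W,\qquad\psi(0,s_k,s_k')\le8^{-k}W.$$

If $\rho$ is the residual of $(0,s_k,s_k')$, the oscillation of this triple is at most $2(|s_k'|+\rho)$. By (2) and (3) with $\tau=2^{-k}$,

$$|3s_k-s_k'|\le2^{-k}|s_k'|+C4^{-k}W.$$

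For the positive parts, this yields

$$3^ks_k^+\ge(1-2^{-k})\,3^{k-1}s_{k-1}^+-C(3/4)^kW.$$

Since $\prod_{k\ge1}(1-2^{-k})>1/4$, we deduce

$$s_0\le4\cdot3^Ks_K^++CW. \tag{6}$$

It remains to bound $s_K$, which we may assume positive. Give each variable of the system its average over one cube $R_{ij}$ of its domain, using $Q_K$ for $z$ and $y$. Following a simple path of cubes, we see that this number is within $C4^{-K}W$ of the average over any other such cube. By Jensen's inequality on $R_{0j}$ and the Lipschitz property of $\psi$, every gate of the system then has cost at most $C4^{-K}W$.

Let $\rho$ now be the largest residual of this assignment. Lemma 2 and (2) give $\rho^2\le Cn\rho\,4^{-K}W$, hence $s_K\le Cn^24^{-K}W$. As $n^2(3/4)^K\le1$, inequality (6) becomes $s_0\le CW$.

Finally, $\phi_z(\sigma_0)$ is within $C\sum_k4^{-k}W$ of the average of $\phi_z$ over $Q_K$, and this average is at most $8^{-K/2}\|\phi\|$. We have proved:

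**Proposition 2.** *For $d=3$ there is a medium satisfying (F), (B) and (5), with $A$ independent of the circuit and of $K$.*

### 4.3 The case $d=2$

Conductors can no longer overlap, so we need crossings. Each drawing below fits on the coarse grid after a bounded dilation.

**Crossings.** Suppose that $x\le x'$ is known to hold in the intended solution. We replace a crossing of these conductors by three gates of ratio 2,

$$[x,m,x'],\qquad[x,m,\tilde x'],\qquad[\tilde x,m,x'].$$

This is the linear analogue of the usual three-gate crossover [16]. With $m$ in the center it is planar, and its terminals appear in the cyclic order $x,x',\tilde x,\tilde x'$. It forces $\tilde x=x$ and $\tilde x'=x'$, up to twice the residual. In particular, $z$ and $y$ can cross any variable.

If the order is unknown, we first form $a$ and $b$ with the gates $[z,a,x]$ and $[x',b,y]$. We then cross $a\le b$, and recover $x$ and $x'$ with two more gates of the same form.

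**Brakes.** Draw the variables of the system as horizontal lines, and connect each gate to its variables by three vertical lines. There are $O(n^2)$ crossings. Add lines for $z$ and $y$ next to each row, joined to $z$ and $y$ in the margin, and replace all crossings as above. This gives a planar medium of side $O(n)$. We let $z$ reach its bottom side and $y$ its top side, and call $s$ the difference $y-z$ at these terminals.

Assume $\mathrm{val}_n\ge2/3$, and take a state with $s>0$, energy $W$ and largest residual $\rho$. All copies of $z$, and all copies of $y$, agree up to $Cn^2(\rho+W)$. Consequently all copies of any variable agree up to $Cn^4(\rho+W)$. Lemma 2 then bounds both $s$ and the oscillation of the state by $Cn^5(\rho+W)$. By (2) and (3), $\rho\le Cn^5W$, so $s\le Cn^{10}W$.

A *cable* is a pair of parallel conductors $(z,y)$, and its *signal* is $y-z$. A *brake* consists of $n^{10}$ copies of the medium just built, placed side by side between the two conductors of a cable. It fits in a square of side $H=O(n^{11})$. Considering the copy of least energy, we see that if $\mathrm{val}_n\ge2/3$, the entering signal satisfies

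$$s\le C\,W_{\rm brake}. \tag{7}$$

**Splitters.** A *splitter* receives a cable $(z,y)$ and forms the midpoint $y'$ with one gate. It then branches $z$ and $y'$, and crosses two of the four branches to produce two cables $(z,y')$.

Let $s$ be the entering signal and $\rho$ the largest residual of the four gates. Let $W'$ be the energy of the splitter and of its outgoing cables. The outgoing signals $s',s''$ are within $C(\rho+W')$ of $s/2$, and all values in the splitter lie in an interval of length $C(|s|+\rho+W')$. Using (2) and (3) with $\tau$ of order $1/K$, we obtain

$$(s')^++(s'')^+\ge(1-1/K)\,s^+-CKW'. \tag{8}$$

**Layout.** We build a binary tree of splitters of depth $K$, with a brake at each leaf. The $2^k$ cables of level $k$ run side by side with bounded spacing. They can be spread by a bounded factor along nested staircase paths of length $O(2^k)$, which makes room for the next level.

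After the last level, we group the cables into bundles of at most $H$ and leave a free strip of width $H$ beside each bundle. The brakes of a bundle are stacked in its strip, and the cables turn into them one after the other, nearest first. If $2^K\ge H^2$, these last cables also have length $O(2^K)$.

The conductor $y$ of the root cable, at its starting site, is our pair $(w_0,\sigma_0)$. We prolong the root conductor $z$ backwards by a path of $4^K$ sites.

If $\mathrm{val}_n\le1/3$, there is an exact state with $z=0$ and signal $2^{-k}$ at level $k$. Each level has mass $O(1)$, and so do the brakes together.

If $\mathrm{val}_n\ge2/3$, we sum (8) over the tree and use (7) and $(1-1/K)^K\ge1/4$. The root signal is then at most $CKW$. Along the added path, the root value of $z$ is within $W$ of its average, which is at most $2^{-K}\|\phi\|$. Therefore:

**Proposition 3.** *For $d=2$ there is a medium satisfying (F) and (B), with $A=CK$.*

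## 5 Application: hardness of total variation denoising

Fix a rational $\lambda\ge100$. Realize the medium of Proposition 2 or 3 by Lemma 1, translated into the interior of a box $V$ of side $2^{O(K)}$. We set

$$U=\bigcup_wU_w,\qquad p=p_{w_0}(\sigma_0),\qquad\delta=\frac1{2C_0A},\qquad\varepsilon=\frac{\delta^2}{10\lambda}.$$

We choose $K=O(\log n)$, large enough that also $2^K\ge40/\delta$. Then $N$ is polynomial in $n$.

A cell is *loose* if it contains a pixel outside $U$, *rigid* if it lies in a single $U_w$, and *mixed* otherwise.

### 5.1 The background

Outside $U$, let $f$ be the checkerboard equal to $0$ or $1$ according to the parity of the sum of the coordinates. Let $\mathcal K$ be the set of images which equal $1/2$ on $U$ and are within $1/4$ of $f$ elsewhere. For $u\in\mathcal K$, every loose cell contains an edge along which $u$ jumps by at least $1/4$. We can thus define a map $\Phi$ by $\Phi(u)=1/2$ on $U$ and

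$$\Phi(u)=f-\frac1\lambda\sum_{c\text{ loose}}D_c^*\frac{D_cu}{|D_cu|}\qquad\text{outside }U.$$

It sends $\mathcal K$ into itself, since $6/\lambda<1/4$. Normalization is 4-Lipschitz outside the ball of radius $1/4$, so $\Phi$ has Lipschitz constant at most $48/\lambda<1/2$. Let $u^0$ be its fixed point.

We define a dual variable $\xi^0$ as follows.

- On a loose cell, $\xi_c^0=D_cu^0/|D_cu^0|$.
- On a rigid cell, $\xi^0_c=0$.
- On a mixed cell attributed to a gate of ratio $\kappa$, $\xi_c^0=D_c\pi/|D_c\pi|$. Here $\pi$ takes the values $0,1,\kappa$ on the three conductors of the gate.

In particular $\xi^0_{c_g}=\xi_g$. The image

$$f^0=u^0+\frac1\lambda\big(D^*\xi^0+\delta\mathbf 1_p\big)$$

coincides with the checkerboard outside $U$, and is within $7/\lambda$ of $1/2$ on $U$.

### 5.2 Quantization

Rounding each pixel of $f^0$ separately would create an error growing with $N$. We move most of this error into the dual variable instead.

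Let $\Delta=2^{-b}\le1/(14\lambda)$. In each $U_w$, choose a rooted spanning tree made of edges of rigid cells. For each $q\in U_w$, let $F(q)$ be a multiple of $\Delta$ within $\Delta$ of the sum of $f^0$ over the subtree rooted at $q$. Set

$$f(q)=F(q)-\sum_{q'\text{ child of }q}F(q').$$

Then $|f-f^0|\le7\Delta$ everywhere, so $f$ is an image of depth $b$. The sum of $f-f^0$ over the subtree rooted at any pixel is at most $\Delta$ in absolute value.

Let $r$ equal the mean of $f-f^0$ on each $U_w$, and zero outside $U$. Then

$$\|r\|^2\le\Delta^2\sum_w|U_w|^{-1}. \tag{9}$$

The function $f-f^0-r$ sums to zero on each tree, and its subtree sums are bounded by $2\Delta$. It therefore equals $D^*\eta$, where $\eta$ is supported on tree edges and has entries bounded by $2\Delta$.

Put $\xi=\xi^0+\lambda\eta$. Only rigid cells are affected, and on them $|\xi_c|\le2\sqrt{12}\,\lambda\Delta\le1/2$. We arrive at

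$$f=f^*+r,\qquad f^*=u^0+\frac1\lambda\big(D^*\xi+\delta\mathbf 1_p\big).$$

We choose $b$ so that in addition $\Delta\le\varepsilon$ and $\|r\|\le\varepsilon/2$. For $d=3$, the number $\varepsilon$ is a constant, and (5) and (9) show that a constant $b$ suffices. For $d=2$, the sum in (9) is at most $N$, and $b=O(\log N)$ suffices.

### 5.3 The value of the marked pixel

Consider (1) with data $f^*$. Since $\langle\xi_c,D_cu^0\rangle=|D_cu^0|$ on every cell, the difference $J(v)=\mathcal P(u^0+v)-\mathcal P(u^0)$ is

$$J(v)=\sum_c\Big(|D_c(u^0+v)|-\langle\xi_c,D_c(u^0+v)\rangle\Big)+\frac\lambda2\|v\|^2-\delta v(p).$$

All terms of the sum are nonnegative. Keeping only the rigid cells and the cells $c_g$, we get

$$J(v)\ge\frac12B(v)+\frac\lambda2\|v\|^2-\delta v(p). \tag{10}$$

Let $\hat v$ be the minimizer of $J$.

Suppose first that $\mathrm{val}_n\ge2/3$. Property (B) and Lemma 1 give $\delta v(p)\le B(v)/2+\delta2^{-K}\|v\|$ for all $v$. As $J(\hat v)\le0$, inequality (10) implies

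$$\|\hat v\|\le2\delta2^{-K}/\lambda\le\varepsilon/2.$$

Suppose next that $\mathrm{val}_n\le1/3$. Take the exact state of (F), and let $v^*$ equal $t_w$ on $U_w$ and zero outside $U$. Then $v^*(p)=1$ and $\|v^*\|^2\le C_0A$. For $\tau\ge0$, rigid and mixed cells contribute nothing to $J(\tau v^*)$. On loose cells we apply the inequality

$$|a+y|-\langle a/|a|,a+y\rangle\le\frac{|y|^2}{2|a|}$$

with $|a|\ge1/4$. It follows that

$$J(\tau v^*)\le(24+\lambda/2)\,\tau^2\|v^*\|^2-\delta\tau\le\lambda C_0A\tau^2-\delta\tau.$$

Minimizing over $\tau$ and using (10), we find $\hat v(p)\ge\delta/(4\lambda C_0A)=5\varepsilon$.

A proximity operator is nonexpansive, so the solution $\hat u$ for the quantized data $f$ satisfies $\|\hat u-u^0-\hat v\|\le\varepsilon/2$. Hence

$$\mathrm{val}_n\ge\tfrac23\ \Longrightarrow\ \hat u(p)\le\tfrac12+\varepsilon,\qquad\quad\mathrm{val}_n\le\tfrac13\ \Longrightarrow\ \hat u(p)\ge\tfrac12+4\varepsilon. \tag{11}$$

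We call *pixel problem at accuracy $\alpha$* the following promise problem. Given $f$, a pixel $p$ and a rational $\theta$, decide whether $\hat u(p)>\theta+\alpha$ or $\hat u(p)<\theta-\alpha$. Any approximation of $\hat u(p)$ to within $\alpha$ solves it. We refer to [10] for P-completeness and NC reductions.

**Theorem 1.** *Fix a rational $\lambda\ge100$ and either of the two isotropic schemes of Section 2.1.*

1. *Let $d=3$. There is an integer $b$ such that the pixel problem at accuracy $2^{-b}$, for images of depth $b$, is P-complete under NC many-one reductions.*
2. *Let $d=2$. There is $c>0$ such that the pixel problem at accuracy $c/(\log N)^2$, for images of depth $O(\log N)$, is P-complete under the same reductions.*

*Proof.* The ellipsoid method [11] minimizes $\mathcal P$ up to an additive error $\lambda\alpha^2/2$ in polynomial time. By strong convexity, this gives $\hat u$ to within $\alpha$. Both problems are therefore solvable in polynomial time.

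For hardness, we reduce from (4) with $\theta=1/2+5\varepsilon/2$, and use (11). When $d=3$ we have $2^{-b}\le\varepsilon$. When $d=2$ we have $A=CK$ and $N\ge4^K$, so $\varepsilon\ge c/(\log N)^2$.

It remains to check that $f$ is computable in NC. The medium is an explicit arrangement of rows, columns and staircases, and its realization uses finitely many patterns. Since $\Phi$ contracts by a factor $1/2$, it takes $O(\log N)$ parallel iterations with $O(\log N)$-bit numbers to find $f^0$ to within $\Delta/(2N)$ at each pixel. Rooted spanning forests and subtree sums are computable in NC [13]. Rounding the approximate subtree sums to the nearest multiple of $\Delta$ gives admissible values $F(q)$, and hence $f$. □

*Remark 1.* Suppose that one iteration of a solver, in its working precision, can be carried out in polylogarithmic time on polynomially many processors. This covers red-black block descent with momentum and restarts, multigrid V-cycles with parallel smoothers, and Fourier preconditioning. Unless NC = P, such a solver cannot reach the accuracies of Theorem 1 on all images in polylogarithmically many iterations.

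*Remark 2.* By Proposition 1, a fixed accuracy requires only a bounded window in the anisotropic case and in 2D. In 2D, an accuracy $(\log N)^{-a}$ with $a<1/2$ requires a window of $N^{o(1)}$ pixels. The passage from a local problem to a P-complete one thus takes place at a number of output bits of order $\log\log N$.

*Remark 3.* The restriction $\lambda\ge100$ only serves to keep the data in $[0,1]$. By scaling, the result holds for every rational $\lambda>0$, with data, gray levels and accuracy multiplied by $100/\lambda$. Keeping the incomplete cells at the boundary of $V$, as in the usual Neumann convention, changes nothing either, since those containing an edge are loose.

## References

[1] A. Beck and M. Teboulle. Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems. *IEEE Trans. Image Process.*, 18(11):2419–2434, 2009.

[2] A. Chambolle and J. Darbon. On total variation minimization and surface evolution using parametric maximum flows. *Int. J. Comput. Vis.*, 84(3):288–307, 2009.

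[3] A. Chambolle and T. Pock. A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions. Preprint hal-01099182v1, 2014.

[4] S. Chatterjee and D. Ghoshal. Pointwise minmax representations for total variation denoising on graphs. arXiv:2611.25287, 2026.

[5] H. H. Chin, A. Mądry, G. L. Miller, and R. Peng. Runtime guarantees for regression problems. arXiv:1110.1358, 2012.

[6] M. Ding, R. Kyng, and P. Zhang. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. arXiv:2201.11587, 2022.

[7] D. Dobkin, R. J. Lipton, and S. Reiss. Linear programming is log-space hard for P. *Inform. Process. Lett.*, 8(2):96–97, 1979.

[8] L. M. Goldschlager, R. A. Shaw, and J. Staples. The maximum flow problem is log space complete for P. *Theoret. Comput. Sci.*, 21(1):105–111, 1982.

[9] S. Goldwasser, Y. T. Kalai, and G. N. Rothblum. Delegating computation: interactive proofs for muggles. *J. ACM*, 62(4), Article 27, 2015.

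[10] R. Greenlaw, H. J. Hoover, and W. L. Ruzzo. *Limits to Parallel Computation: P-Completeness Theory*. Oxford University Press, 1995.

[11] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] D. Hochbaum. An efficient algorithm for image segmentation, Markov random fields and related problems. *J. ACM*, 48(4):686–701, 2001.

[13] J. JáJá. *An Introduction to Parallel Algorithms*. Addison-Wesley, 1992.

[14] R. Kyng and P. Zhang. Hardness results for structured linear systems. In *IEEE Symposium on Foundations of Computer Science (FOCS)*, 2017.

[15] T. Lyons. A simple criterion for transience of a reversible Markov chain. *Ann. Probab.*, 11(2):393–402, 1983.

[16] W. F. McColl. Planar crossovers. *IEEE Trans. Comput.*, 30(3):223–225, 1981.

[17] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Math. Oper. Res.*, 12(3):441–450, 1987.

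[18] L. Rudin, S. Osher, and E. Fatemi. Nonlinear total variation based noise removal algorithms. *Physica D*, 60:259–268, 1992.
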